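# Normalization, Not Validity, Limits Confirmation Bias in Conformal Credal Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal credal self-supervised learning trains a classifier on sets of label distributions built from its own conformal p-values. The validity of these pseudo-labels has been proposed as a safeguard against confirmation bias. However, it is not known how far such a learner can drift. We show that the answer depends on how the p-values are normalized. If the largest p-value is raised to one, the pseudo-labels can stay valid at every iteration while leading the Bayes classifier to an error close to $1/2$. If the p-values are divided by the largest one, the unlabeled loss vanishes once errors outnumber uncertain predictions by a fixed factor. For models that stay decisive, this yields an error bound that holds for all iterations, without cluster or expansion assumptions. The bound grows logarithmically with the calibration size $L$, and this growth is unavoidable. In a Gaussian logistic model with small Bayes error $\varepsilon^*$, we determine the limit of the drift exactly: training stops at error $(1+o(1))\,\varepsilon^*\sqrt{\ln\ln(L\varepsilon^*)}/(\sqrt{\pi}\ln 2)$.

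## 1 Introduction

In self-training, a model labels the data from which it then learns (Lee, 2013). Its mistakes can therefore reinforce themselves, an effect known as *confirmation bias* (Arazo et al., 2020). Credal self-supervised learning (Lienen and Hüllermeier, 2021) weakens this feedback by using a set of distributions as the pseudo-label. Lienen, Demir and Hüllermeier (2023) derive these sets from conformal p-values (Vovk et al., 2005), in a method called CCSSL. They argue informally, and support by experiments, that the resulting validity protects the learner when the usual assumptions on the geometry of the classes fail.

Validity, however, is a property of a single round of pseudo-labeling, whereas confirmation bias builds up over many rounds. Moreover, p-values define a nonempty credal set only after they have been normalized to have maximum one. One can *divide* them by their maximum, or *lift* the maximum to one and keep the rest (Cella and Martin, 2021). Both choices are valid, and lifting gives smaller sets. CCSSL divides by default, and its ablation finds a slight advantage for division in three of four settings. This raises the question: how far can a learner drift on its own conformal credal labels, and is it validity that stops it?

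In this work, we show that it is stopped by the division. With lifting, valid pseudo-labels can take the Bayes classifier to the same poor limit as hard pseudo-labels (Theorem 3). With division, the unlabeled loss switches itself off, for any architecture and any number of classes (Theorem 1). This gives an error ceiling that does not depend on the training time (Theorem 2). Our main result locates the ceiling exactly in a Gaussian logistic model, with one calibration set reused throughout (Theorem 4). The same threshold decides which errors self-training can repair. Perhaps surprisingly, a *larger* calibration set permits *more* confirmation bias.

## 2 Related Work

Most guarantees for self-training assume that the features reveal the classes. Wei et al. (2021) assume expansion, Chen et al. (2020) separated log-concave mixtures, and Frei et al. (2022) mixtures of two rotationally symmetric distributions. Hadjadj et al. (2023) obtain a non-degradation guarantee for a specific halfspace algorithm under Massart noise. For gradually shifting domains, Kumar et al. (2020) prove a bound that is exponential in the number of rounds, which Wang et al. (2022) improve to a linear one. We consider a fixed domain. Our bound has no dependence on the number of rounds and no assumption on the labels.

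It is known that self-training can be harmful. Chen et al. (2020) observe that it can increase the weight of a spurious Gaussian feature, and we use their normalized gradient iteration. Oymak and Gulcu (2020) analyze Gaussian features without a margin, and Wu et al. (2026) study signal forgetting in regression with spiked covariance. Drift caused by feature variance is thus not our discovery. Our contribution is to determine whether and where conformal labels stop it.

The possibilistic reading of conformal p-values is due to Cella and Martin (2021, 2022). Caprio et al. (2025) note that lifting is the more efficient normalization, and Chau et al. (2026) adopt it. Wang and Chau (2026) bound the risk of learning from fixed credal labels that cover the true conditional distribution. Yang et al. (2026) show that adaptive reuse of calibration data can break validity. We know of no earlier error bound along the trajectory of credal self-training, and no result that separates the two normalizations as training signals.

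## 3 Conformal Credal Self-Training

In this section, we recall the construction of Lienen et al. (2023) and fix notation.

### 3.1 Conformal Credal Labels

A model $\hat p$ assigns to each instance $x$ a strictly positive distribution $p=\hat p(x)$ on $K\ge2$ classes. Let $p_{(1)}\ge p_{(2)}$ be its two largest entries. We write $\hat y(x)$ for the predicted class, $M(x)=\ln(p_{(1)}/p_{(2)})$ for the *margin*, and $\mathrm{err}(\hat p)=\Pr(\hat y(X)\ne Y)$. We allow every non-conformity score of the form
$$\alpha(x,y)=h\big(\max_{j\ne y}p_j,\;p_y\big),$$
where $h$ is strictly increasing in its first argument and nonincreasing in its second. This includes both scores of CCSSL, namely $h(a,b)=a-b$ and $h(a,b)=a/(b+\gamma)$.

Given calibration data $\mathcal D=\{(x_i,y_i)\}_{i=1}^L$, the p-values are
$$\pi^0_x(y)=\frac{1+|\{i:\alpha(x_i,y_i)\ge\alpha(x,y)\}|}{L+1}.$$
They are largest at $\hat y(x)$. Both normalizations set $\pi_x(\hat y(x))=1$. For the other classes, they set
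$$\pi_x(y)=\frac{\pi_x^0(y)}{\pi^0_x(\hat y(x))}\quad\text{(division)},\qquad\qquad \pi_x(y)=\pi^0_x(y)\quad\text{(lifting)}.$$
We also consider the more cautious *$\chi$-lifting* $\pi_x(y)=\chi(\pi_x^0(y))$, where $\chi:[0,1]\to[0,1]$ is nondecreasing and $\chi(\delta)\ge\delta$.

For a fixed model and i.i.d. data, all these labels are *strongly valid*: $\Pr(\pi_X(Y)\le\delta)\le\delta$ for all $\delta\in(0,1)$. Throughout, a $\pi$ without subscript is the circle constant.

### 3.2 Learning from Credal Labels

The credal label of $x$ is
$$\mathcal Q_x=\Big\{q:\ \sum_{y\in A}q_y\le\max_{y\in A}\pi_x(y)\ \text{ for all nonempty sets } A \text{ of classes}\Big\}.$$
A *query* consists of a weak view $x$ and a strong view $x'$ of an unlabeled instance. It incurs the optimistic superset loss (Hüllermeier and Cheng, 2015)
$$\mathcal L^*(\mathcal Q_x,\hat p(x'))=\min_{q\in\mathcal Q_x}D_{KL}(q\,\|\,\hat p(x')).$$
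The label is held fixed when gradients are taken. After each update, it is recomputed from the same calibration data.

We call a query *$\Delta$-stable* if no log-odds $\ln(p_j/p_k)$ differs by more than $\Delta$ between its two views, and we put $\Lambda=e^\Delta$. A model is *active* if some $\Delta$-stable query has positive loss.

## 4 An Error Ceiling under Division

In the following, we show that a model with too many errors cannot be active. All proofs are given in the appendix.

### 4.1 The Loss Switches Itself Off

For $m>0$, we count the uncertain calibration points and the confident calibration errors:
$$B(m)=|\{i:M(x_i)\le m\}|,\qquad W(m)=|\{i:M(x_i)>m,\ \hat y(x_i)\ne y_i\}|.$$
The mechanism is easiest to see for two classes. Suppose that the margin $m$ of a query differs from all calibration margins. Then the class that is not predicted has possibility
$$g(m)=\frac{1+W(m)}{1+W(m)+B(m)}\quad\text{(division)},\qquad g(m)=\chi\Big(\frac{1+W(m)}{L+1}\Big)\quad\text{($\chi$-lifting)}.\tag{1}$$
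Division removes the confidently correct points from the denominator. Hence even a small error rate makes the label almost vacuous if uncertain predictions are rarer still.

**Theorem 1 (Switch-off).** Consider any model and any calibration data. If the model is active under division, then for some $m>0$,
$$1+W(m)<\Lambda(K-1)\min\{1,K^2e^{-m}\}\,B(m).\tag{2}$$
In particular, the model makes fewer than $\Lambda K\,B(\ln(\Lambda K^3L))$ calibration errors.

The statement is deterministic. It therefore survives any amount of reuse of the calibration data.

### 4.2 A Bound for All Iterations

To pass to the population, we need two notions. A model is *$\beta$-decisive* if $\Pr(M(X)\le m)\le\beta m$ for all $m\ge1$. This condition does not involve the labels. The calibration data are *$\nu$-representative* for the model if
$$\mathrm{err}\le2\,\widehat{\mathrm{err}}+\nu\qquad\text{and}\qquad B(m)/L\le2\Pr(M(X)\le m)+\nu\quad\text{for all }m,$$
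where $\widehat{\mathrm{err}}$ is the calibration error rate.

**Theorem 2 (Error ceiling).** Suppose that a model is $\beta$-decisive and active under division, and that the calibration data are $\nu$-representative for it. Then its error is at most
$$\mathcal E=\Lambda K\big(8\beta\ln(e+4\Lambda K^3L\beta)+5\nu\big).$$
Now let $\hat p_0,\hat p_1,\dots$ be $\beta$-decisive models for which the data are $\nu$-representative. Suppose that $\hat p_{t+1}=\hat p_t$ unless $\hat p_t$ is active, and that each update changes the predicted class with probability at most $\zeta$. Then
$$\sup_{t\ge0}\ \mathrm{err}(\hat p_t)\le\max\{\mathrm{err}(\hat p_0),\ \mathcal E+\zeta\}.$$

The second part covers stochastic gradient descent on $\Delta$-stable queries, even with adversarially chosen batches. If a labeled loss is added, the first part still shows that these queries contribute no gradient while the error exceeds $\mathcal E$.

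Representativeness can be ensured despite reuse. Suppose that the error sets and margin sets $\{M\le m\}$ of all reachable models lie in a fixed class of VC dimension $V$. The relative VC inequalities (Boucheron et al., 2005, Section 5.1) then give it for all these models at once, with probability $1-\delta$ and $\nu=O((V\ln L+\ln(1/\delta))/L)$.

For example, take a binary linear model on $\mathbb R^d$ with weight norm $R$, and assume that all one-dimensional projections of the features have density at most $U$. Then $\beta=2U/R$ and $V=O(d)$, and views at distance at most $\Delta/R$ are $\Delta$-stable.

## 5 Exact Dynamics

We now compare the normalizations in a model where the limit of training can be computed.

### 5.1 Setting

Let $x\sim N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma=I+\lambda vv^\top$, $\lambda>0$ and $\|v\|=1$. The labels $y\in\{\pm1\}$ satisfy $\Pr(y\mid x)=\sigma(y\langle w^*,x\rangle)$, where $\sigma$ is the logistic function and $\|w^*\|=R$. The calibration data are i.i.d. The learner uses the well-specified models $\hat p_w(x)(y)=\sigma(y\langle w,x\rangle)$, and $\varepsilon^*=\mathrm{err}(w^*)$ is the Bayes error.

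The weak view is $x$. The strong view is $x+\xi$, where $\xi$ is independent, spherically symmetric, and $\|\xi\|\le\Delta/R$. Let $G(w)$ be the negative gradient of the expected unlabeled loss. Starting from $\|w_0\|=R$, the learner iterates
$$w_{t+1}=R\,\frac{w_t+\eta G(w_t)}{\|w_t+\eta G(w_t)\|},\qquad 0<\eta\le1.\tag{3}$$

We fix $\lambda,\Delta,\eta$ and the angle $\theta\in[0,\pi/2)$ between $w^*$ and $v$, and let $R,L\to\infty$. The dimension $d\ge2$ is arbitrary and may exceed $L$. We write *w.h.p.* for "with probability tending to one over $\mathcal D$". In this limit,
$$\varepsilon^*\to0,\qquad \mathrm{err}(v)\to\varepsilon_v:=\frac1\pi\arctan\frac{\tan\theta}{\sqrt{1+\lambda}},$$
since $\pi\varepsilon_v$ is the angle between $\Sigma^{1/2}w^*$ and $\Sigma^{1/2}v$. Thus $\varepsilon_v$ can be arbitrarily close to $1/2$.

### 5.2 Lifting

**Theorem 3 (Validity is not enough).** Let $\theta>0$ and $w_0=w^*$. Use $\chi$-lifting, where $\chi(\delta_0)<1/2$ for some $\delta_0>\varepsilon_v$.

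1. W.h.p., $w_t\to Rv$ as $t\to\infty$.
2. There is a random variable $D_L$ with $\mathbb E D_L=O(L^{-1/2})$ such that the labels of every iterate satisfy $\Pr(\pi_X(Y)\le\delta\mid\mathcal D)\le\delta+D_L$ for all $\delta\in(0,1)$. If $\chi(\delta)\ge\min\{1,\delta+c\}$ for a fixed $c>0$, then w.h.p. this holds without the term $D_L$.

Plain lifting always meets the hypothesis. So does $\chi(\delta)=\min\{1,\delta+c\}$ with $0<c<1/2-\varepsilon_v$. In the latter case, the labels are strongly valid at all times, even conditionally on the calibration data. Nevertheless, the error rises from almost zero to $\varepsilon_v$.

### 5.3 Division

Let $N=L\varepsilon^*$ be the expected number of calibration errors of the Bayes classifier, and define
$$\bar\varepsilon=\frac{\sqrt{\ln\ln N}}{\sqrt\pi\,\ln2}\ \varepsilon^*.$$

**Theorem 4 (Iterated logarithm).** Use division, and assume that $N\to\infty$ and $\ln L\le\sqrt R$.

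1. If $\theta>0$ and $w_0=w^*$, then $\mathrm{err}(w_t)$ is nondecreasing in $t$, and
$$\frac{\lim_{t\to\infty}\mathrm{err}(w_t)}{\bar\varepsilon}\longrightarrow1\quad\text{in probability}.$$
2. Let $\theta=0$. Let $w_0$ be deterministic, with $\langle w_0,v\rangle>0$ and $\mathrm{err}(w_0)/\bar\varepsilon\to r\in[0,\infty)$. If $r<1$, then w.h.p. $w_t\to w^*$. If $r>1$, then w.h.p. $w_t=w_0$ for all $t$.

Under these assumptions $\bar\varepsilon\to0$. On the same data, lifting thus ends at the constant error $\varepsilon_v$, while division ends at a vanishing error. Part 2 describes the price. When the features point to the right classifier, division repairs errors below $\bar\varepsilon$ completely, but leaves a model at a larger multiple of $\bar\varepsilon$ untouched.

The following heuristic explains the form of $\bar\varepsilon$. After some drift, the model's logit is the true logit plus Gaussian noise of standard deviation $b$, and its error is of order $b\varepsilon^*$. At large margins, $B(m)$ is of order $Nm$ and $W(m)$ is of order $Ne^{b^2/2-m}$. By (1), training continues while $B(m)>e^m(1+W(m))$ for some $m$. The term $W(m)$ forces $m\gtrsim e^{b^2/2}$, and the conformal "$+1$" forces $m\lesssim\ln N$. These requirements become incompatible at $b\approx\sqrt{2\ln\ln N}$.

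### 5.4 Limits of the Ceiling

Theorem 2 cannot be freed of its logarithm or of its decisiveness assumption.

**Proposition 5 (Limits).** Use division, with $\theta>0$ and $w_0=w^*$.

1. Let $d=2$, let $\Sigma^{-1/2}x$ be uniform on the unit circle, and let $y=\operatorname{sign}\langle w^*,x\rangle$. Then all iterates of (3) are $\beta$-decisive with $\beta=1/R$. If $R\to\infty$, $L\beta\to\infty$ and $\ln L\le R$, then w.h.p. $\lim_t\mathrm{err}(w_t)\ge c\,\beta\ln(L\beta)$, where $c=c(\lambda,\theta)>0$.
2. In the Gaussian model with $\Delta=0$ and $L\ge2$, replace (3) by the weight-decay update $w_{t+1}=(1-\omega)w_t+\eta G(w_t)$, where $0<\omega<1$. Then $w_t/\|w_t\|\to v$ for every calibration set.

For $L=R^2$, the term $\nu$ is negligible, so part 1 matches Theorem 2 up to a constant factor.

The dependence on $L$ can be removed by changing the labels. If $\pi_x$ is replaced by $\max\{\pi_x,\epsilon\}$, validity is preserved, and (2) holds with some $m<\ln(\Lambda K^3/\epsilon)$ (Appendix A).

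## 6 Conclusion

Valid pseudo-labels do not by themselves limit confirmation bias. The protection comes from dividing by the largest p-value, which compares the model's confident errors with its uncertain predictions. The smaller credal sets obtained by lifting lose this comparison.

Several restrictions remain. The ceiling weakens exponentially in $\Delta$, and for very large networks only its calibration-set version is informative. Theorem 4 concerns population gradients without a labeled loss, and it is asymptotic in the very slowly growing quantity $\ln\ln N$. In future work, it would be useful to determine when a labeled loss keeps a model decisive in spite of weight decay, since CCSSL uses both in practice.

## Appendix A. The Error Ceiling: Proofs

### A.1 Proof of Theorem 1

Take a $\Delta$-stable query $(x,x')$ with positive loss. Write $p=\hat p(x)$, $p'=\hat p(x')$ and $\hat y=\hat y(x)$. Since $p'\notin\mathcal Q_x$, some set $A$ satisfies $p'(A)>\max_{y\in A}\pi_x(y)$, and necessarily $\hat y\notin A$. Choose $y\in A$ with the largest $p_y$, and put
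$$u=p_y,\qquad m=\ln\frac{K-1}{u}>0.$$
Note that $u\le p_{(2)}$ and $p_{(1)}\le1-u$.

Consider a calibration point with $M(x_i)>m$. Its non-predicted classes have total probability less than $(K-1)e^{-m}=u$, so its predicted class has probability more than $1-u$. There are two cases.

- If the point is misclassified, then $\alpha(x_i,y_i)\ge h(1-u,u)\ge h(p_{(1)},u)=\alpha(x,y)$.
- If it is classified correctly, then $\alpha(x_i,y_i)<h(u,1-u)\le h(p_{(2)},p_{(1)})=\alpha(x,\hat y)$.

Write $W=W(m)$ and $B=B(m)$. The first case gives $(L+1)\pi^0_x(y)\ge1+W$, and the second gives $(L+1)\pi_x^0(\hat y)\le1+W+B$. Hence $p'(A)>(1+W)/(1+W+B)$, that is,
$$1+W<B\,\frac{p'(A)}{1-p'(A)}.$$
By stability and $p_{(1)}\ge\max\{u,1/K\}$,
$$\frac{p'(A)}{1-p'(A)}\le\sum_{j\in A}\frac{p'_j}{p'_{\hat y}}\le\Lambda(K-1)\frac{u}{p_{(1)}}\le\Lambda(K-1)\min\{1,K^2e^{-m}\}.\tag{4}$$
This proves (2). It follows that
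$$m<\ln(\Lambda K^3B),\qquad L\,\widehat{\mathrm{err}}\le W+B<\Lambda KB.\tag{5}$$
Since $B\le L$ and $B(\cdot)$ is nondecreasing, the last claim follows. ∎

The proof also applies to the labels $\max\{\pi_x,\epsilon\}$. In that case $p'(A)>\epsilon$ as well, so (4) gives $m<\ln(\Lambda K^3/\epsilon)$.

### A.2 Proof of Theorem 2

Take $m$ from Theorem 1. Put $s=B(m)/L>0$ and $\Gamma=\ln(e+4\Lambda K^3L\beta)\ge1$. By (5) and $\ln a\le a$,
$$m<\ln(4\Lambda K^3L\beta)+\ln\frac{s}{4\beta}\le\Gamma+\frac{s}{4\beta}.$$
Decisiveness and representativeness give
$$s\le2\beta\max\{1,m\}+\nu\le2\beta\Gamma+s/2+\nu.$$
Thus $s\le4\beta\Gamma+2\nu$. By (5) again, $\mathrm{err}\le2\Lambda Ks+\nu\le\mathcal E$.

In the second part, either $\hat p_{t+1}=\hat p_t$, or $\hat p_t$ is active and $\mathrm{err}(\hat p_{t+1})\le\mathcal E+\zeta$. Induction completes the proof. ∎

## Appendix B. Exact Dynamics: Proofs

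Write $z=y\langle w,x\rangle$ for the signed margin. The score $h(\sigma(-z),\sigma(z))$ is strictly decreasing in $z$. Moreover, $B(m)=|\{i:|z_i|\le m\}|$ and $W(m)=|\{i:z_i<-m\}|$, which yields (1). We write $g_w$ for the function in (1). It is nonincreasing in $m$.

We call $w$ *moving* if $g_w(m)<\sigma(-m)$ for some $m$ in the interior of the support of $|\langle w,x\rangle|$. We call it *frozen* if $g_w(m)\ge\sigma(\Delta-m)$ for all $m>0$. Under division, these two inequalities are equivalent to
$$B(m)>e^m(1+W(m))\qquad\text{and}\qquad \Lambda B(m)\le e^m(1+W(m)),\tag{6}$$
respectively.

### B.1 The Path of the Iterates

**Lemma 6 (Path).** Let $\Sigma^{-1/2}x$ be standard Gaussian or uniform on the unit circle. Assume $R^2>\Delta$ and $\langle w_0,v\rangle>0$. For either rule in (1) and any calibration data, the iterates (3) travel monotonically along the shorter arc from $w_0$ to $Rv$, and so have a limit $w_\infty$. Frozen points are fixed points. Either $w_\infty=Rv$, or $w_\infty$ is not moving.

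*Proof.* Let $m=|\langle w,x\rangle|$ and $m'=m+\hat y\langle w,\xi\rangle$. The loss is zero if $\sigma(-m')\le g_w(m)$. Otherwise, it is the divergence $D_{KL}(\mathrm{Ber}(g_w(m))\,\|\,\mathrm{Ber}(\sigma(-m')))$. Its derivative in $m'$ is therefore $-\psi$, where
$$\psi=\big(\sigma(-m')-g_w(m)\big)_+\in[0,1].$$
Hence $G(w)=\mathbb E[\psi\,\hat y\,(x+\xi)]$. The factor $\psi\hat y$ depends only on $\langle w,x\rangle$ and $\langle w,\xi\rangle$. By spherical symmetry,
$$\mathbb E[x\mid\langle w,x\rangle]=\frac{\langle w,x\rangle}{w^\top\Sigma w}\Sigma w,\qquad \mathbb E[\xi\mid\langle w,\xi\rangle]=\frac{\langle w,\xi\rangle}{\|w\|^2}w.$$
Consequently,
$$G(w)=\gamma_1\Sigma w+\gamma_2w,\qquad\gamma_1=\frac{\mathbb E[\psi m]}{w^\top\Sigma w}\ge0,\qquad|\gamma_2|\le\frac{\Delta}{R^2}<1.\tag{7}$$
Thus $w_{t+1}$ is a nonnegative combination of $w_t$ and $v$. The angle $\theta_t$ between $w_t$ and $v$ satisfies
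$$\tan\theta_{t+1}=\frac{1+\eta\gamma_2+\eta\gamma_1}{1+\eta\gamma_2+\eta\gamma_1(1+\lambda)}\,\tan\theta_t.\tag{8}$$
This proves monotonicity. At a frozen point, $\psi=0$ because $m'\ge m-\Delta$.

Suppose that $w_\infty\ne Rv$. Then the factor in (8) tends to one, so $\gamma_1(w_t)\to0$. Suppose also that $w_\infty$ is moving. Since $g_{w_\infty}$ is nonincreasing, there is a nondegenerate compact interval $I$ in the interior of the support on which $g_{w_\infty}(m)\le\sigma(-m)-c$ for some $c>0$. We may choose $I$ to contain no calibration margin of $w_\infty$.

For all $w$ near $w_\infty$, we then have $g_w=g_{w_\infty}$ on $I$, and $\Pr(m\in I)$ is bounded away from zero. Given $x$, the event $m'\le m$ has probability at least $1/2$. On this event, $m\in I$ implies $\psi\ge c$. So $\gamma_1$ is bounded away from zero near $w_\infty$, a contradiction. ∎

### B.2 Proof of Theorem 3

Every $w$ on the arc is a nonnegative combination of $w^*$ and $v$. It can therefore misclassify a point only if $w^*$ or $v$ does. Such points have probability at most $\varepsilon^*+\mathrm{err}(v)\to\varepsilon_v<\delta_0$. By Chebyshev's inequality, w.h.p. $(1+W(m))/(L+1)\le\delta_0$ for all $m$ and all $w$ on the arc. Then $g_w(m)\le\chi(\delta_0)<\sigma(-m)$ for small $m$. So every point of the arc is moving, and Lemma 6 gives part 1.

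For part 2, let $F_w$ be the distribution function of $z$, and let $\hat F_w$ be its empirical version. Put $D_L=\sup_w\|\hat F_w-F_w\|_\infty$, where $w$ ranges over the arc. The arc lies in a fixed plane, so the events involved are half-planes for a fixed two-dimensional projection of $yx$. A class of VC dimension $V$ has expected uniform deviation $O(\sqrt{V/L})$ (Boucheron et al., 2005, Section 3). Hence $\mathbb ED_L=O(L^{-1/2})$.

A fresh pair $(X,Y)$ satisfies $\pi_X^0(Y)\ge\hat F_w(z)\ge F_w(z)-D_L$, and $F_w(z)$ is uniform. Thus $\Pr(\pi^0_X(Y)\le\delta\mid\mathcal D)\le\delta+D_L$ for all $w$ on the arc. The first claim follows from $\pi_X\ge\pi_X^0$. Under the additional hypothesis, $\pi_X(Y)\le\delta<1$ implies $\pi^0_X(Y)\le\delta-c$. Since $D_L\le c$ w.h.p., the second claim follows. ∎

### B.3 Proof of Theorem 4

We first introduce coordinates. Let $n$ be a deterministic vector with $n^\top\Sigma n=1$ and $n^\top\Sigma w^*=0$. For $b\ge0$, put
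$$w(b)=\kappa\,(w^*+bn),\qquad\kappa=\frac{R}{\|w^*+bn\|}.$$
Since $\|n\|\le1$, we have $|1/\kappa-1|\le b/R$. Let $\ell=\ln\ln N$. The assumption $\ln L\le\sqrt R$ gives $\sqrt\ell\,\ln N=o(R)$. Hence, for large $R$,
$$|m/\kappa-m|<1\qquad\text{whenever } b=O(\sqrt\ell)\text{ and }0\le m\le2\ln N.\tag{9}$$

The signed margin of $w(b)$ is
$$z=\kappa(T+bZ),\qquad T=y\langle w^*,x\rangle,\qquad Z=y\langle n,x\rangle.$$
The variable $\langle n,x\rangle$ is independent of $(\langle w^*,x\rangle,y)$. So $Z$ is standard normal and independent of $T$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\tau^2=w^{*\top}\Sigma w^*\in[R^2,(1+\lambda)R^2]$ and $\rho=2\phi(0)/\tau$. Then $T$ has density $f(a)=\rho\,\sigma(a)e^{-a^2/(2\tau^2)}$. For large $R$,
$$f\le\rho,\qquad\Pr(T\le a)\le\rho e^a\ \text{ for all }a,\qquad\Pr(T\le a)\ge\tfrac\rho2\ln(1+e^a)\ \text{ for }|a|\le\tau/2.\tag{10}$$
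The last bound follows by integrating $f\ge\rho e^{-1/2}\sigma$ over $[-\tau,a]$.

Below, $c$ and $C$ are positive constants that do not depend on $R$, $L$ or $d$, and $R$ is taken large. The proof uses four lemmas:

1. Error along the arc
2. Uniform counts
3. Motion below the threshold
4. Freezing above the threshold

**Lemma 7 (Error along the arc).** We have $\varepsilon^*\sim\rho\ln2$. The error of $w(b)$ is increasing in $b$. If $b\sim r\sqrt{2\ell}$ with $r>0$, then $\mathrm{err}(w(b))\sim r\bar\varepsilon$.

*Proof.* By dominated convergence, $\varepsilon^*/\rho\to\int_{-\infty}^0\sigma=\ln2$. For $b>0$,
$$\mathrm{err}(w(b))=\int f(a)\Phi(-a/b)\,da=\varepsilon^*+\int_0^\infty\big(f(a)-f(-a)\big)\Phi(-a/b)\,da.$$
This is increasing in $b$. The last integral equals
$$\rho b\int_0^\infty\tanh(bs/2)\,e^{-b^2s^2/(2\tau^2)}\,\Phi(-s)\,ds.$$
If $b\to\infty$ and $b/\tau\to0$, this is asymptotic to $\rho b\int_0^\infty\Phi(-s)\,ds=\rho b/\sqrt{2\pi}$. Substituting $b\sim r\sqrt{2\ell}$ gives the claim. ∎

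In particular, $L\rho$ is of order $N$. The next lemma is a weak form of the classical linear bounds for empirical distribution functions (Shorack and Wellner, 1986).

**Lemma 8 (Uniform counts).** Let $U_1,\dots,U_L$ be i.i.d. with continuous distribution function $F$. Let $S(u)=|\{i:U_i\le u\}|$ and $J\ge4$. With probability at least $1-8/J$, for all $u$,
$$1+S(u)\ge LF(u)/J\qquad\text{and}\qquad S(u)\le4LF(u)+2J.$$

*Proof.* For each $k\ge0$ with $2^kJ<L$, choose $u_k$ with $LF(u_k)=2^kJ$. By Chebyshev's inequality, $2^{k-1}J\le S(u_k)\le2^{k+1}J$ for all such $k$, except with probability $\sum_k4/(2^kJ)\le8/J$.

The first bound is trivial if $LF(u)\le J$. Otherwise, take $k$ with $2^kJ<LF(u)\le2^{k+1}J$. Then $S(u)\ge S(u_k)\ge LF(u)/4$.

For the second bound, take the least $k\ge0$ with $2^kJ>LF(u)$. Then $S(u)\le2^{k+1}J$, either by comparison with $u_k$ or because $2^kJ\ge L$. Finally, $2^{k+1}J\le4LF(u)+2J$. ∎

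**Lemma 9 (Motion below the threshold).** Let $b_-\sim r\sqrt{2\ell}$ be deterministic, with $0<r<1$. W.h.p., every $w(b)$ with $0\le b\le b_-$ is moving.

*Proof.* Take $m=\frac12\ln N$. We bound $W(m)$ and $B(m)$ using events that do not depend on $b$.

By (9), $z<-m$ implies $T<1-m+b_-|Z|$. By (10), this event has probability at most
$$\rho e^{1-m}\,\mathbb Ee^{b_-|Z|}\le2\rho\,e^{1-m+b_-^2/2}=\rho e^{-m}(\ln N)^{r^2+o(1)}.$$
Since $r^2<r$, Markov's inequality shows that w.h.p., for all $b\le b_-$,
$$e^m(1+W(m))\le\sqrt N+N(\ln N)^r.$$

On the event $\{0\le T\le m/2,\ |Z|\le1\}$, we have $|T+bZ|\le m-1$, and so $|z|\le m$ by (9). This event has probability at least $c\rho m$. By Chebyshev's inequality, w.h.p. $B(m)\ge cN\ln N$ for all $b\le b_-$. The first inequality in (6) follows. ∎

**Lemma 10 (Freezing above the threshold).** Let $b_+\sim r\sqrt{2\ell}$ be deterministic, with $r>1$, and fix $C_0>0$. W.h.p., every $w(b)$ with $b_+\le b\le b_++C_0$ is frozen.

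*Proof.* We apply Lemma 8 with $J=\sqrt{b_+}$ to the calibration copies of
$$U=|T+b_+Z|-C_0|Z|\qquad\text{and}\qquad U'=\begin{cases}T+b_+Z&\text{if }Z\le0,\\ Z&\text{otherwise.}\end{cases}$$
Both conclusions hold w.h.p., and we work on this event. All bounds below are uniform in $b\in[b_+,b_++C_0]$.

*Uncertain points.* If $|z|\le m$, then $|T+bZ|\le2m$, and so $U\le2m$. Conditioning on $Z$ and using $f\le\rho$ gives $\Pr(U\le2m)\le2\rho(2m+C_0)$. Hence
$$B(m)\le CN(1+m)\qquad\text{for all }m>0.\tag{11}$$
For $m\ge2\ln N$, we have $N\le e^{m/2}$, so (11) gives $\Lambda B(m)\le e^m$. It remains to treat $0<m<2\ln N$.

*Confident errors.* Put $s=m+1\le3\ln N$. If $U'\le-s$, then $Z\le0$ and $T+bZ\le-s$. By (9), this implies $z<-m$. Thus
$$1+W(m)\ge L\Pr(U'\le-s)/J.$$
We restrict to $Z=-u$ with $0\le u\le2b_+$. On this range $|b_+u-s|\le\tau/2$, so (10) gives
$$e^s\Pr(U'\le-s)\ge\frac\rho2H(s),\qquad H(s)=\int_0^{2b_+}e^s\ln\big(1+e^{b_+u-s}\big)\phi(u)\,du.$$

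*A lower bound on $H$.* We claim that $H(s)\ge c\,b_+(1+s)$ for $0\le s\le3\ln N$.

If $s\le b_+^2$, keep only $u\in[s/b_++\frac12,\ s/b_++1]$. There the logarithm is at least $b_+/2$, and
$$\phi(u)\ge\phi(1)\,e^{-s^2/(2b_+^2)-s/b_+}\ge\phi(1)\,e^{-s/2-s/b_+}.$$
Therefore $H(s)\ge c\,b_+e^{s/2-s/b_+}$. Since $b_+\ge4$, this proves the claim in this range.

If $s>b_+^2$, we use that $H$ is nondecreasing, which holds because $a\mapsto a\ln(1+k/a)$ is increasing for every $k>0$. So
$$H(s)\ge H(b_+^2)\ge c\,b_+e^{b_+^2/2-b_+}=c\,b_+(\ln N)^{r^2+o(1)}.$$
As $r>1$ and $s\le3\ln N$, the claim follows again.

*Conclusion.* Combining these bounds gives
$$e^m(1+W(m))\ge c\,N\sqrt{b_+}\,(1+m).$$
By (11) and $b_+\to\infty$, the right-hand side is at least $\Lambda B(m)$. This is the second inequality in (6). ∎

We are now ready to prove the theorem.

*Proof of Theorem 4.* For part 1, choose $n$ in the span of $w^*$ and $v$, with $n^\top\Sigma v>0$. Since $v^\top\Sigma w^*>0$, we have $Rv=w(b_v)$, where $b_v/R$ is a positive constant depending only on $\lambda$ and $\theta$. By Lemma 6, $w_t=w(b_t)$ for a nondecreasing sequence with $b_0=0$ and limit $b_\infty\le b_v$. By Lemma 7, the error is nondecreasing.

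Next we bound the increments. Since $0\le\psi\le1$, we have $\|G\|\le\sqrt{1+\lambda}+\Delta/R$. By (7), we can write $\eta G(w_t)=k_1w^*+k_2n$. As $w^*$ and $n$ are $\Sigma$-orthogonal, $|k_1|\le C/R$ and $|k_2|\le C$. If $b_t\le R/2$, then $\kappa\ge2/3$, and so
$$b_{t+1}-b_t=\frac{k_2-b_tk_1}{\kappa+k_1}\le C_0$$
for a constant $C_0$.

Fix $\delta\in(0,1)$ and put $b_\pm=(1\pm\delta)\sqrt{2\ell}=o(R)$. By Lemmas 6 and 9, w.h.p. $b_\infty\ge b_-$. The sequence cannot jump over the interval $[b_+,b_++C_0]$. By Lemma 10, w.h.p. it stops if it enters this interval, so $b_\infty\le b_++C_0$. Lemma 7 now shows that w.h.p.
$$1-2\delta\le\mathrm{err}(w_\infty)/\bar\varepsilon\le1+2\delta.$$
Since $\delta$ is arbitrary, part 1 follows.

For part 2, we have $w^*=Rv$, and we can choose $n$ such that $w_0=w(b_0)$. By Lemma 7, $b_0/\sqrt{2\ell}\to r$. If $r<1$, apply Lemma 9 with a constant in $(r,1)$. W.h.p. the whole arc from $w_0$ to $w^*$ is moving, so $w_\infty=w^*$ by Lemma 6. If $r>1$, Lemma 10 with $b_+=b_0$ shows that w.h.p. $w_0$ is frozen. ∎

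### B.4 Proof of Proposition 5

For part 1, we measure angles in the coordinates $\Sigma^{-1/2}x$. Put $\bar R=R\sqrt{1+\lambda}$. A point at angle $a$ from the decision line of $w$ has margin $\|\Sigma^{1/2}w\|\,|\sin a|$, where $R\le\|\Sigma^{1/2}w\|\le\bar R$. Hence
$$\Pr(M\le m)\le\tfrac2\pi\arcsin\min\{1,m/R\}\le m/R.$$

Let $m=\frac12\ln(L/R)\le R/2$ and $\vartheta=m/(2\bar R)$. Consider any $w$ with $\mathrm{err}(w)\le\vartheta/\pi$. Its decision line is within angle $\vartheta$ of that of $w^*$. All its errors therefore have margin at most $\bar R\vartheta<m$, so $W(m)=0$.

Moreover, every point within angle $\vartheta$ of the decision line of $w^*$ has margin at most $2\bar R\vartheta=m$. This set does not depend on $w$, and it has probability $2\vartheta/\pi$. So w.h.p., for all such $w$,
$$B(m)\ge L\vartheta/\pi>\sqrt{L/R}=e^m.$$
By (6), all such $w$ are moving. By Lemma 6, either $w_\infty=Rv$ or $\mathrm{err}(w_\infty)>\vartheta/\pi$. Since $\mathrm{err}(v)$ is a positive constant and $\beta\ln(L\beta)\le1$, the claim holds in both cases.

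For part 2, (7) holds with $\gamma_2=0$, and (8) holds with $1-\omega$ in place of $1+\eta\gamma_2$. Suppose that the direction of $w_t$ does not tend to $v$. Then $\gamma_1(w_t)\to0$. Since
$$\|w_{t+1}\|\le\big(1-\omega+\eta(1+\lambda)\gamma_1(w_t)\big)\|w_t\|,$$
it follows that $w_t\to0$.

Let $D=\max_i\|x_i\|$. The event $D+1\le|\langle w,x\rangle|/\|w\|\le D+2$ has probability bounded away from zero, uniformly in $w\ne0$. On this event $W=0$ and $B=L$, so $g_w(m)=1/(L+1)\le1/3$. Meanwhile, $\sigma(-m)\to1/2$ as $w\to0$. By (7), $\gamma_1(w_t)\|w_t\|$ is then bounded away from zero for large $t$. Hence $\gamma_1(w_t)\to\infty$, a contradiction. ∎
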